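# ON TUCKER'S THEOREM OF THE ALTERNATIVE FOR QUASIDIFFERENTIABLE SYSTEMS: NO CLOSEDNESS IS NEEDED OUTSIDE CODIMENSION TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Luu proved a theorem of the alternative of Tucker type for sup-functions on $\mathbb R^n$, with one closedness hypothesis for each of the $p$ objectives. We show that for bounded sets no closedness is needed once the translations of the sets avoid a closed set of codimension two. This extends to differences of finite sublinear functions, and codimension two is attained when $2\le p\le n$. For every translation, $\min\{p,n\}$ of the closedness hypotheses suffice.

We then consider almost every affine perturbation of a d.c. multiobjective problem over a closed convex set. If $p\le2$ or the problem is convex, the Abadie type qualification gives positive multipliers, without closedness, at every local Pareto minimum where the equality constraints have linear derivatives. For d.c. problems this fails for each $p\ge3$.

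*Mathematics Subject Classification:* 90C46, 90C29, 52A20.

*Keywords:* Theorem of the alternative, Kuhn-Tucker conditions, quasidifferentiable functions, generic properties.

## 1. Introduction

A theorem of the alternative turns the inconsistency of a system of inequalities into Lagrange multipliers. Tucker's theorem is suited to multiobjective programming because it gives every objective a positive weight. When linear functions are replaced by sup-functions, separation places the origin only in the closure of the relevant dual set. The usual remedy is to assume that this set is closed.

Maeda [15] obtains positive multipliers for differentiable problems. Ishizuka [14] and Giorgi, Jiménez and Novo [11] treat directionally differentiable ones. Nguyen and Luu [16, Theorems 3.1 and 4.4] add a set constraint and assume that $p$ sets are closed, one for each objective. Dolgopolik [4] gives multiplier rules for scalar quasidifferentiable problems under a qualification on individual elements of the quasidifferentials. For Farkas' lemma, exact criteria for given data appear in [3] and [19].

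Other works ask how often such regularity holds. Borwein and Moors [1] show that closedness of the linear image of a cone is generic. Generic nondegeneracy of scalar problems is known for smooth [20], conic [17], convex [6] and semi-algebraic [5] data. For a theorem of the alternative, however, an exceptional set of measure zero says little. The difficult systems are those at which solvability changes, and these typically form a hypersurface already.

This paper proves the following results.

1. For differences of finite sublinear functions on a closed convex cone, Tucker's alternative holds without closedness for all linear perturbations outside a closed set of codimension two (Theorem 3.1). Multipliers exist for every choice of bounded convex approximations, with common positive lower and upper bounds on the objective weights.
2. In [16, Theorem 3.1], closedness is needed for only $\min\{p,n\}$ objectives, provided the sets defining the other objectives are bounded (Theorem 3.3). This statement involves no perturbation and contains that theorem.
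3. For d.c. problems over a closed convex set, and almost every affine perturbation, the closedness hypothesis can be deleted from the Hadamard case of [16, Theorem 4.4], with bounded approximating sets, if $p\le2$ or the problem is convex (Theorem 4.3). It cannot be deleted for d.c. problems with $p\ge3$ (Example 4.4). For every $p$, the exceptional Pareto minima form a set of dimension at most $p-2$, even without a constraint qualification (Theorem 4.2).

Our main tool is a covering estimate for combinations of subgradients. It is a version with variable coefficients of an estimate of Fu, Pokorný and Rataj [9], which builds on Ewald, Larman and Rogers [7] and Pavlica and Zajíček [18]. We prove it directly, using slowly varying norms as in [12, Section 1.4]. The idea of testing regularity only along nonzero critical directions is known from Gfrerer [10].

Section 2 contains the notation and the auxiliary estimates. Section 3 treats the theorem of the alternative, and Section 4 the Kuhn-Tucker conditions.

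## 2. Preliminaries

Let $\{1,\dots,m\}$ be partitioned into sets $I,J,L$ with $p\ge1$, $q$ and $r$ elements. Let $C\subset\mathbb R^n$ be nonempty, closed and convex. We consider the problem

$$\text{(VP)}\qquad \min\,(f_k(x))_{k\in I}\quad\text{s.t.}\quad f_j(x)\le0\ (j\in J),\quad f_l(x)=0\ (l\in L),\quad x\in C.$$

For a feasible point $\bar x$, put $J(\bar x)=\{j\in J:f_j(\bar x)=0\}$. For $i\in I$, let $Q^i$ be the set of feasible $x$ with $f_k(x)\le f_k(\bar x)$ for all $k\in I\setminus\{i\}$. Then $\bar x$ is a local Pareto minimum exactly when it locally minimizes $f_i$ on $Q^i$ for each $i\in I$.

We write $\mathbb B$ for the closed unit ball, $\sigma_A(v)=\sup_{z\in A}\langle z,v\rangle$, and $K^*=\{z:\langle z,v\rangle\le0\ \forall v\in K\}$. The contingent cone is $T(C;x)$, and $N(C;x)=T(C;x)^*$. The Hadamard derivative is $df(x;v)$, and $\partial f$ is the Clarke subdifferential, whose calculus [2] we use freely.

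A function is *d.c.* if it equals $\theta-\theta'$ with $\theta,\theta':\mathbb R^n\to\mathbb R$ convex. It is then locally Lipschitz and Hadamard directionally differentiable, and $\partial(\theta-\theta')\subset\partial\theta-\partial\theta'$.

**Definition 2.1.** Let the $f_k$ be locally Lipschitz and $i\in I$. A feasible point $x$ is *$i$-singular* if there is $y\in\mathbb R^m\setminus\{0\}$ with

$$y_i=0,\qquad y_k\ge0\ (k\in I\cup J),\qquad y_jf_j(x)=0\ (j\in J),\qquad 0\in\sum_k y_k\partial f_k(x)+N(C;x).$$

It is *singular* if it is $i$-singular for some $i\in I$.

The next lemma is the standard error bound argument of Ioffe [13].

**Lemma 2.2.** *Let the $f_k$ be locally Lipschitz, and let $\bar x$ be a local Pareto minimum which is not singular. Then there is $M\ge0$ such that, for $x\in C$ near $\bar x$,*

$$\sum_{k\in I}(f_k(x)-f_k(\bar x))+M\Big[\sum_{k\in I}(f_k(x)-f_k(\bar x))^++\sum_{j\in J}f_j(x)^++\sum_{l\in L}|f_l(x)|\Big]\ge0.\tag{2.1}$$

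*Proof.* Fix $i\in I$. Let $\rho_i$ be the maximum of $0$ and the functions $f_k-f_k(\bar x)$ $(k\in I\setminus\{i\})$, $f_j$ $(j\in J)$ and $\pm f_l$ $(l\in L)$. We claim that $\operatorname{dist}(x,Q^i)=O(\rho_i(x))$ for $x\in C$ near $\bar x$.

Otherwise there are $x_s\to\bar x$ in $C$ with $\delta_s:=\operatorname{dist}(x_s,Q^i)>s\rho_i(x_s)$. Ekeland's principle gives $x_s'\in C$ with $|x_s'-x_s|\le\delta_s/2$ which minimizes $\rho_i+(2/s)|\cdot-x_s'|$ on $C$. Since $x_s'\notin Q^i$, we have $\rho_i(x'_s)>0$. The maximum rule therefore gives

$$0\in\sum_k y_k^s\partial f_k(x_s')+N(C;x_s')+(2/s)\mathbb B,\qquad \|y^s\|_1=1,$$

with $y_i^s=0$ and $y^s_k\ge0$ on $I\cup J$. For large $s$ we also have $y_j^s=0$ on $J\setminus J(\bar x)$. Passing to a convergent subsequence shows that $\bar x$ is $i$-singular, a contradiction.

Comparing $x$ with a nearest point of $Q^i$ now gives $f_i(x)-f_i(\bar x)\ge-M_i\rho_i(x)$ for some constant $M_i$. Summing over $i$ proves (2.1). $\square$

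For positively homogeneous functions $\varphi_k$, put

$$\rho(v)=\sum_{k\in I\cup J}\varphi_k(v)^++\sum_{l\in L}|\varphi_l(v)|.$$

An *upper approximation* of $\varphi_k$ is a nonempty bounded set $F_k$ with $\sigma_{F_k}\ge\varphi_k$. Every bounded member of an inf-sup representation, as in [16, Assumption 4.3], is an upper approximation.

**Lemma 2.3.** *Let $K$ be a closed convex cone, let $\varphi_l=\langle c_l,\cdot\rangle$ for $l\in L$, and suppose that, for some $M\ge0$,*

$$\sum_{k\in I}\varphi_k(v)+M\rho(v)\ge0\qquad(v\in K).\tag{2.2}$$

*Then for any upper approximations $F_k$ $(k\in I\cup J)$ there are $y_k\in[1,M+1]$ $(k\in I)$, $y_j\in[0,M]$ $(j\in J)$ and $y_l\in[-M,M]$ $(l\in L)$ with*

$$0\in\operatorname{cl\,co}\Big(\sum_{k\in I\cup J}y_kF_k\Big)+\sum_{l\in L}y_lc_l+K^*.$$

*Proof.* The set

$$W=\sum_{k\in I}[1,M+1]\operatorname{cl\,co}F_k+\sum_{j\in J}[0,M]\operatorname{cl\,co}F_j+\sum_{l\in L}[-M,M]c_l$$

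is compact and convex. Its support function is at least the left side of (2.2). If $0\notin W+K^*$, strict separation would give $v\in K$ with $\sigma_W(v)<0$, contradicting (2.2). $\square$

**Definition 2.4.** A subset of a Euclidean space is *$d$-small* if each of its bounded parts can be covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ as $\varepsilon\downarrow0$.

A $d$-small set is empty if $d<0$, and has locally finite Hausdorff measure $\mathcal H^d$ otherwise. Lipschitz images of bounded $d$-small sets are $d$-small. The product of a $d$-small set with $\mathbb R^e$ is $(d+e)$-small.

**Lemma 2.5.** *Let $\theta_1,\dots,\theta_h:\mathbb R^n\to\mathbb R$ be convex, let $U\subset\mathbb R^n$ be bounded, and let $\Lambda$ be a bounded subset of a $d$-dimensional affine subspace of $\mathbb R^h$. Then the set*

$$\Big\{\Big(c,x,\sum_jc_jz_j\Big):c\in\Lambda,\ x\in U,\ z_j\in\partial\theta_j(x)\Big\}$$

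*is $(n+d)$-small.*

*Proof.* Let $0<\varepsilon\le1$. All constants below are independent of $\varepsilon$. Put $\theta=\sum_j\theta_j+\frac12|\cdot|^2$. For $w\in\mathbb R^n$, let $x(w)$ be the minimizer of $\theta-\langle w,\cdot\rangle$, and set

$$\beta_w(e)=\theta(x(w)+e)-\theta(x(w))-\langle w,e\rangle,\qquad X(w)=\{e:\beta_w(e)\le\varepsilon^2\}.$$

Since $\beta_w(e)\ge|e|^2/2$, the set $X(w)$ is a convex neighbourhood of $0$ contained in $\sqrt2\,\varepsilon\mathbb B$. Define the norm

$$\|\zeta\|_w=\varepsilon^{-2}\max_{e,e'\in X(w)}\langle\zeta,e-e'\rangle,$$

and let $V(w)$ be its unit ball. Then $V(w)\supset(\varepsilon/3)\mathbb B$. For $w$ in a bounded set, $x(w)$ stays bounded, so $X(w)$ contains a ball whose radius is a fixed multiple of $\varepsilon^2$. For such $w$ the sets $V(w)$ are therefore uniformly bounded.

*Step 1: the norms vary slowly.* We claim that $\|w'-w\|_w\le1/4$ implies

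$$x(w)+\tfrac12X(w)\subset x(w')+X(w')\subset x(w)+\tfrac43X(w).\tag{2.3}$$

Put $\zeta=w'-w$. By convexity, $e/t\in X(w)$ for $t=\max\{1,\beta_w(e)/\varepsilon^2\}$. Hence

$$|\langle\zeta,e\rangle|\le\tfrac14\max\{\varepsilon^2,\beta_w(e)\}\qquad(e\in\mathbb R^n).$$

So $\chi=\beta_w-\langle\zeta,\cdot\rangle$ has its minimum value in $[-\varepsilon^2/4,0]$. Moreover,

$$x(w')+X(w')=x(w)+\{\chi\le\min\chi+\varepsilon^2\}.$$

On $\frac12X(w)$ we have $\chi\le\frac34\varepsilon^2$, which gives the first inclusion. If $\chi(e)\le\varepsilon^2$, then $\beta_w(e)\le\frac43\varepsilon^2$, which gives the second. In particular,

$$\tfrac12\|\cdot\|_w\le\|\cdot\|_{w'}\le\tfrac43\|\cdot\|_w.\tag{2.4}$$

*Step 2: a packing.* The set $W=\{x+\sum_jz_j:x\in U,\ z_j\in\partial\theta_j(x)\}$ is bounded, and $x(w)=x$ for each such representation of $w$. Choose a maximal family of points $w^\alpha=x^\alpha+\sum_jz_j^\alpha$ of $W$ for which the sets $w^\alpha+\frac1{20}V(w^\alpha)$ are disjoint. Comparing volumes shows that the family is finite and that

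$$\sum_\alpha\operatorname{vol}V(w^\alpha)=O(1).\tag{2.5}$$

Let $w=x+\sum_jz_j\in W$. By maximality, $w+\frac1{20}V(w)$ meets some $w^\alpha+\frac1{20}V(w^\alpha)$. Applying (2.4) twice at a common point gives

$$\|w-w^\alpha\|_{w^\alpha}\le\tfrac1{20}\big(1+\tfrac83\big)<\tfrac14.$$

By (2.3), the set $Y=x^\alpha+\frac12X(w^\alpha)$ lies in both $x+X(w)$ and $x^\alpha+X(w^\alpha)$. In particular, $|x-x^\alpha|\le\sqrt2\,\varepsilon$.

The functions $\theta_j-\theta_j(x)-\langle z_j,\cdot-x\rangle$ are nonnegative, and their sum is at most $\varepsilon^2$ on $Y$. The same holds with $(x^\alpha,z_j^\alpha)$ in place of $(x,z_j)$. Subtracting, we see that $\langle z_j-z_j^\alpha,\cdot\rangle$ oscillates by at most $2\varepsilon^2$ on $Y$. Thus

$$z_j\in z_j^\alpha+4V(w^\alpha)\qquad(j=1,\dots,h).$$

*Step 3: counting.* Take an $\varepsilon$-net of $\Lambda$ with $O(\varepsilon^{-d})$ points $c'$. If $|c-c'|\le\varepsilon$, then for a constant $\kappa$,

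$$\sum_jc_jz_j\in\sum_jc_j'z_j^\alpha+\kappa V(w^\alpha).$$

Since $V(w^\alpha)\supset(\varepsilon/3)\mathbb B$, the set on the right is covered by $O(\varepsilon^{-n}\operatorname{vol}V(w^\alpha))$ balls of radius $\varepsilon$. Summing over $c'$ and $\alpha$ and using (2.5) completes the proof. $\square$

**Corollary 2.6.** *Let the $f_k$ be d.c., and let $k_0\in S\subset\{1,\dots,m\}$. Then*

$$G(S,k_0)=\Big\{(y,x,z):y\in\mathbb R^S,\ \|y\|_\infty=|y_{k_0}|=1,\ x\in C,\ z\in\sum_{k\in S}y_k\partial f_k(x)+N(C;x)\Big\}$$

*is $(n+|S|-1)$-small.*

*Proof.* On a bounded part of this set, the normal vectors that occur have norm at most some $R>0$. They therefore lie in $R\,\partial\operatorname{dist}(\cdot,C)(x)$. Write $f_k=\theta_k-\theta_k'$. For each of the two values of $y_{k_0}$, apply Lemma 2.5 to the functions $\theta_k$, $\theta_k'$, $\operatorname{dist}(\cdot,C)$ with coefficients $(y,-y,R)$. $\square$

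## 3. Theorem of the alternative

In this section $L=\emptyset$, so $m=p+q$, and $K\subset\mathbb R^n$ is an arbitrary closed convex cone.

**Theorem 3.1.** *Let $\varphi_k=\sigma_{A_k}-\sigma_{A_k'}$, where $A_k,A_k'\subset\mathbb R^n$ are nonempty and bounded. For $a=(a_1,\dots,a_m)\in\mathbb R^{nm}$, put $\varphi_k^a=\varphi_k+\langle a_k,\cdot\rangle$. There is a closed $(nm-2)$-small set $\mathcal E\subset\mathbb R^{nm}$ such that, for every $a\notin\mathcal E$, the following statements are equivalent.*

*i) For each $i\in I$, the system*

$$\varphi_i^a(v)<0,\qquad\varphi_k^a(v)\le0\quad(k\ne i),\qquad v\in K\tag{3.1}$$

*has no solution.*

*ii) For all upper approximations $F_k$ of $\varphi_k^a$, there are $y_k>0$ $(k\in I)$ and $y_j\ge0$ $(j\in J)$ with*

$$0\in\operatorname{cl\,co}\Big(\sum_{k=1}^m y_kF_k\Big)+K^*.\tag{3.2}$$

*iii) There is $M$, independent of the $F_k$, such that ii) holds with $1\le y_k\le M+1$ on $I$ and $0\le y_j\le M$ on $J$.*

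*Proof.* Let $(P_a)$ be the problem (VP) with functions $\varphi_k^a$ and $C=K$. Let $\mathcal E$ be the set of $a$ for which $(P_a)$ has a singular point $v$ with $|v|=1$ and $\varphi_k^a(v)=0$ for all $k\in I$. The multiplier in Definition 2.1 can be normalized, the maps $\partial\varphi_k$ are bounded, and both they and $N(K;\cdot)$ have closed graphs. Hence $\mathcal E$ is closed.

*The size of $\mathcal E$.* Form $G(S,k_0)$ from the $\varphi_k$ and $K$. We first show that its part $G_1$ with $|v|=1$ is $(n+|S|-2)$-small. By homogeneity, $(y,tv,z)\in G(S,k_0)$ whenever $(y,v,z)\in G_1$ and $t>0$. Let $t$ run through $[1,2]\cap(1+\varepsilon\mathbb Z)$. An $\varepsilon$-separated family of $h$ points in a bounded part of $G_1$ then produces at least $h/\varepsilon$ such points in a bounded part of $G(S,k_0)$. Corollary 2.6 gives $h=O(\varepsilon^{-(n+|S|-2)})$, as required.

Now let $a$ lie in a bounded part of $\mathcal E$. Take an $i$-singular point $v$ as in the definition of $\mathcal E$, with multiplier $y$. Let $S$ be the support of $y$, so that $i\notin S$, and normalize so that $\|y\|_\infty=y_{k_0}=1$. Choose a coordinate $t$ with $|v_t|\ge n^{-1/2}$. There are finitely many choices of $(i,S,k_0,t)$, so we may fix one.

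With $z=-\sum_{k\in S}y_ka_k$, the triple $(y,v,z)$ lies in a bounded part of $G_1$, and

$$\langle a_k,v\rangle=-\varphi_k(v)\qquad\big(k\in(S\cup\{i\})\setminus\{k_0\}\big).$$

These $|S|$ equations determine the $t$-th coordinates of the corresponding $a_k$. The equation for $z$ then determines $a_{k_0}$. So $a$ is a Lipschitz function of $(y,v,z)$ and of its remaining $nm-n-|S|$ coordinates. Since

$$(n+|S|-2)+(nm-n-|S|)=nm-2,$$

the set $\mathcal E$ is $(nm-2)$-small.

i) $\Rightarrow$ iii). Let $a\notin\mathcal E$, form $\rho$ from the $\varphi_k^a$, and let $v\in K$ be a unit vector. If $\rho(v)>0$, then (2.2) holds near $v$ for large $M$.

If $\rho(v)=0$, then i) shows that $\varphi_k^a(v)=0$ for all $k\in I$ and that $v$ is a Pareto minimum of $(P_a)$. It is not singular, because $a\notin\mathcal E$. Lemma 2.2 again gives (2.2) near $v$.

By compactness and homogeneity, (2.2) holds on all of $K$ with one constant $M$. Lemma 2.3 gives iii).

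iii) $\Rightarrow$ ii) is clear.

ii) $\Rightarrow$ i). Suppose that $v$ solves (3.1). Choose $z_k'\in\operatorname{cl}A_k'$ with $\langle z_k',v\rangle=\sigma_{A_k'}(v)$. Then $F_k=A_k+a_k-z_k'$ is an upper approximation of $\varphi^a_k$ with $\sigma_{F_k}(v)=\varphi_k^a(v)$. On the right side of (3.2) we have $\langle\cdot,v\rangle\le y_i\varphi_i^a(v)<0$, a contradiction. $\square$

**Corollary 3.2.** *Let $A_1,\dots,A_m$ be nonempty and bounded. For all $a$ outside a closed $(nm-2)$-small set, the equivalence in [16, Theorem 3.1] holds for the sets $A_k+a_k$ with no closedness hypothesis. In particular, it holds at every point of almost every line parallel to a given direction of $\mathbb R^{nm}$.*

*Proof.* Take $A_k'=\{0\}$ and $F_k=A_k+a_k$ in Theorem 3.1 and its proof. The orthogonal projection of an $(nm-2)$-small set onto a hyperplane has measure zero in that hyperplane. $\square$

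The closedness hypothesis can also be weakened without any perturbation. For arbitrary nonempty sets $A_k$ and $y\in\mathbb R^m_+$, put

$$W(y)=\operatorname{cl\,co}\Big(\sum_ky_kA_k\Big)+K^*,\qquad D_i=\bigcup\{W(y):y\ge0,\ y_i=1\}.$$

The hypothesis of [16, Theorem 3.1] is that $D_i$ is closed for every $i\in I$. It is the case $S=I$ of the next theorem.

**Theorem 3.3.** *Let $S\subset I$ have at least $\min\{p,n\}$ elements. Assume that $D_i$ is closed for $i\in S$ and that $A_i$ is bounded for $i\in I\setminus S$. Then the following statements are equivalent.*

*i) For each $i\in I$, no $v\in K$ satisfies $\sigma_{A_i}(v)<0$ and $\sigma_{A_k}(v)\le0$ for all $k\ne i$.*

*ii) $0\in W(y)$ for some $y\ge0$ with $y_k>0$ for all $k\in I$.*

*Proof.* The implication ii) $\Rightarrow$ i) follows as in Theorem 3.1. Assume i), and put

$$\hat A_k=\operatorname{cl\,co}A_k,\qquad R_i=\sum_{k\ne i}\mathbb R_+\hat A_k+K^*,\qquad E=\bigcup_{y\ge0}W(y).$$

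We have $W(y)+W(y')\subset W(y+y')$. Hence $E$ is a convex cone, and it suffices to find, for each $i\in I$, some $y\ge0$ with $y_i>0$ and $0\in W(y)$.

A vector strictly separating $0$ from the convex set $\operatorname{cl}D_i=\operatorname{cl}(\hat A_i+R_i)$ would solve the $i$-th system. So $0\in\operatorname{cl}D_i$ for all $i\in I$, which settles the indices in $S$. Since $D_i+R_i\subset D_i$, we also obtain

$$\operatorname{cl}R_i\subset D_i\subset E\qquad(i\in S).\tag{3.3}$$

Let $i_0\in I\setminus S$. Then $|S|\ge n$. As $\hat A_{i_0}$ is compact, there is $c\in\hat A_{i_0}$ with $-c\in\operatorname{cl}R_{i_0}$. Suppose that $-c\notin E$, and take any $x\in R_{i_0}$.

By Carathéodory's theorem, $x$ lies in a cone $P\subset E$ generated by at most $n$ linearly independent vectors, each taken from some $\hat A_k$ or from $K^*$. If there are $n$ generators, the segment from $x$ to $-c\notin P$ meets the boundary of $P$. In either case the segment contains a nonnegative combination of at most $n-1$ generators. That point belongs to $R_i$ for some $i\in S$.

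Letting $x\to-c$ and using (3.3), we get $-c\in E$, a contradiction. Thus $0\in\hat A_{i_0}+E$, which gives the required $y$ with $y_{i_0}\ge1$. $\square$

**Example 3.4.** Let $2\le p\le n$, $q=0$, $K=\mathbb R^n$, and consider the balls $a_k+\mathbb B$. Take a unit vector $u$ and affinely independent points $a_1,\dots,a_p$ in the hyperplane $\langle\cdot,u\rangle=1$, such that $u$ is a convex combination of $a_1,\dots,a_{p-1}$ with positive weights.

If $|v|+\langle a_k,v\rangle\le0$ for all $k$, then $|v|+\langle u,v\rangle\le0$. So $v\in-\mathbb R_+u$, and all $p$ inequalities are equalities. Thus i) holds.

Statement ii) requires a convex combination of all the $a_k$, with positive weights, that has norm at most one. This combination would equal $u$, contradicting affine independence. Thus ii) fails.

These configurations are parametrized by $u$, the weights, and the points $a_k$ with $k\ne p-1$. They form a smooth manifold of dimension

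$$(n-1)+(p-2)+(p-1)(n-1)=np-2.$$

So the codimension in Theorem 3.1 cannot be raised.

For $i<p$, the convex hull of the balls with $k\ne i$ is compact and misses the origin. Hence $R_i$ and $D_i$ are closed, and $p-1$ closedness hypotheses do not suffice. For $p>n\ge2$, start with $n$ such balls and repeat the last one; then $n-1$ hypotheses do not suffice. The number $\min\{p,n\}$ in Theorem 3.3 is therefore optimal whenever $p,n\ge2$.

**Remark 3.5.** Boundedness is needed in Corollary 3.2. Take $n=2$, $m=1$, $K=\{0\}\times\mathbb R$ and $A_1=\{z:z_1>0,\ z_1z_2\ge1\}$. The alternative fails for every translation $(t,0)$, a set of codimension one.

## 4. Kuhn-Tucker necessary conditions for efficiency

From now on all $f_k$ are d.c. For a feasible point $\bar x$, put

$$\rho(v)=\sum_{k\in I\cup J(\bar x)}df_k(\bar x;v)^++\sum_{l\in L}|df_l(\bar x;v)|,\qquad Z(\bar x)=\{v\in T(C;\bar x):\rho(v)=0\}.$$

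The Abadie type qualification [16, (4.3)] reads

$$Z(\bar x)\subset\bigcap_{i\in I}T(Q^i;\bar x).\tag{4.1}$$

We say that $\bar x$ has the *uniform Kuhn-Tucker property* if, for some $M\ge0$,

$$\sum_{k\in I}df_k(\bar x;v)+M\rho(v)\ge0\qquad(v\in T(C;\bar x)).\tag{4.2}$$

By compactness, this holds whenever $Z(\bar x)=\{0\}$.

Suppose that (4.2) holds and that $df_l(\bar x;\cdot)=\langle c_l,\cdot\rangle$ for $l\in L$, as is assumed in [16]. Take any closed convex cone $K\subset T(C;\bar x)$ and any upper approximations $F_k$ of $df_k(\bar x;\cdot)$. Lemma 2.3 gives

$$0\in\operatorname{cl\,co}\Big(\sum_{k\in I\cup J(\bar x)}y_kF_k\Big)+\sum_{l\in L}y_lc_l+K^*,\tag{4.3}$$

with $1\le y_k\le M+1$ on $I$, $0\le y_j\le M$ on $J(\bar x)$, and $|y_l|\le M$ on $L$. This is the conclusion of [16, Theorem 4.4], for every such choice of sets and with uniform bounds.

**Proposition 4.1** (see [16, Proposition 4.2]). *If $\bar x$ is a local Pareto minimum satisfying (4.1), then $df_i(\bar x;v)=0$ for all $v\in Z(\bar x)$ and $i\in I$.*

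*Proof.* We have $v\in T(Q^i;\bar x)$, and $\bar x$ locally minimizes $f_i$ on $Q^i$. Hence $df_i(\bar x;v)\ge0$. The reverse inequality is part of the definition of $Z(\bar x)$. $\square$

Let $\nu=nm+q+r$. For $\omega=(a,b)\in\mathbb R^{nm}\times\mathbb R^{J\cup L}=\mathbb R^\nu$, let $(\mathrm{VP}_\omega)$ be the problem with functions

$$f_k^\omega(x)=f_k(x)+\langle a_k,x\rangle+b_k,\qquad\text{where }b_k=0\text{ for }k\in I.$$

**Theorem 4.2.** *Let the $f_k$ be d.c. and $C$ closed and convex. For almost every $\omega$ there is a closed set $\Sigma_\omega\subset\mathbb R^n$ such that every local Pareto minimum of $(\mathrm{VP}_\omega)$ outside $\Sigma_\omega$ has the uniform Kuhn-Tucker property. The set $\Sigma_\omega$ is empty if $p=1$, and has locally finite $\mathcal H^{p-2}$ measure if $p\ge2$.*

*Proof.* Let $\Sigma^i_\omega$ be the closed set of $i$-singular points of $(\mathrm{VP}_\omega)$, and put $\Sigma_\omega=\bigcup_{i\in I}\Sigma_\omega^i$. At a local Pareto minimum outside $\Sigma_\omega$, differentiating (2.1) along tangent directions gives (4.2).

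We claim that $\Sigma=\{(\omega,x):x\in\Sigma_\omega\}$ is $(\nu+p-2)$-small. Let $(\omega,x)$ lie in a bounded part of $\Sigma$. Let its multiplier $y$ have support $S$, and normalize so that $\|y\|_\infty=|y_{k_0}|=1$. With $z=-\sum_{k\in S}y_ka_k$, the triple $(y,x,z)$ lies in a bounded part of $G(S,k_0)$. Moreover,

$$b_k=-f_k(x)-\langle a_k,x\rangle\qquad(k\in S\setminus I).$$

For fixed $(S,k_0)$, the pair $(\omega,x)$ is therefore a Lipschitz function of $(y,x,z)$ and of the coordinates of $\omega$ other than $a_{k_0}$ and these $b_k$. Since $S$ omits an objective,

$$(n+|S|-1)+(\nu-n-|S\setminus I|)=\nu+|S\cap I|-1\le\nu+p-2.$$

Corollary 2.6 proves the claim.

If $p=1$, the projection of $\Sigma$ to $\mathbb R^\nu$ has measure zero. For $p\ge2$ we use Eilenberg's inequality [8, 2.10.25]. It shows that a subset of $\mathbb R^\nu\times\mathbb R^n$ of finite $\mathcal H^{\nu+d}$ measure has sections of finite $\mathcal H^d$ measure over almost every point of $\mathbb R^\nu$. Apply it with $d=p-2$ to the intersections of $\Sigma$ with an exhausting sequence of balls. $\square$

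The dimension $p-2$ is optimal. For $f_k(x)=|x-e_k|^2$ on $\mathbb R^p$ and small $a$, the Pareto minima form a simplex. The multipliers are proportional to the barycentric coordinates, so no point of its relative boundary has positive multipliers.

The next theorem covers the singular points as well.

**Theorem 4.3.** *Let the $f_k$ be d.c. and $C$ closed and convex. Assume one of the following:*

*a) $p\le2$;*

*b) $f_k$ is convex for $k\in I\cup J$ and affine for $k\in L$.*

*Then, for almost every $\omega$, every local Pareto minimum of $(\mathrm{VP}_\omega)$ satisfying (4.1) has the uniform Kuhn-Tucker property. In particular, (4.3) holds there with no closedness hypothesis whenever the equality constraints have linear derivatives at that point.*

*Proof.* By the proof of Theorem 4.2, only singular points remain. Fix $i\in I$. It suffices to show that, for almost every $\omega$, each $i$-singular local Pareto minimum $\bar x$ satisfying (4.1) has $Z(\bar x)=\{0\}$.

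a) For $p=1$ and almost every $\omega$ there are no singular points, so let $p=2$. For $x$ feasible in $(\mathrm{VP}_\omega)$, define

$$\varrho(\omega,x,v)=\operatorname{dist}(v,T(C;x))+\sum_{k\in(I\setminus\{i\})\cup J(x)}df_k^\omega(x;v)^++\sum_{l\in L}|df_l^\omega(x;v)|,$$

$$\vartheta(\omega,x)=\inf\{df_i^\omega(x;v):|v|=1,\ \varrho(\omega,x,v)=0\},$$

with $\inf\emptyset=+\infty$. Proposition 4.1 gives $\vartheta(\omega,\bar x)\ge0$, and strict inequality implies $Z(\bar x)=\{0\}$. So we must show that

$$\mathcal N=\{\omega:\vartheta(\omega,x)=0\text{ for some }x\in\Sigma_\omega^i\}$$

has measure zero.

First, $\mathcal N$ is measurable. Since $\operatorname{dist}(v,T(C;x))=\lim_{t\downarrow0}\operatorname{dist}(x+tv,C)/t$, both $\varrho$ and $df_i^\omega$ are Borel in $(\omega,x)$ and continuous in $v$. Compactness of the sphere gives

$$\vartheta(\omega,x)=\sup_{s\in\mathbb N}\ \min_{|v|=1}\big[df_i^\omega(x;v)+s\varrho(\omega,x,v)\big].$$

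Hence $\vartheta$ is Borel. The set $\mathcal N$ is a projection of a Borel set, so it is Lebesgue measurable.

Write $\omega=(a_i,\omega')$. Neither $\Sigma^i_\omega$ nor $\varrho$ depends on $a_i$. By Theorem 4.2 and its proof, $\Sigma_\omega^i$ is countable for almost every $\omega'$. Fix such an $\omega'$ and a point $x\in\Sigma^i_\omega$.

The set $\Gamma=\{a_i:\vartheta(\omega,x)\ge0\}$ is convex, being an intersection of half-spaces. If $\vartheta(\omega,x)=0$, the infimum is attained at some $v$, and $a_i-tv\notin\Gamma$ for $t>0$. Thus $a_i$ lies on the boundary of $\Gamma$, which has measure zero. Taking the countable union over $x$ and applying Fubini's theorem shows that $\mathcal N$ is null.

b) We use Zalgaller's theorem [21]. It states that if $X\subset\mathbb R^d$ is compact and convex and $1\le n<d$, then for almost every $n$-dimensional subspace $V$, no supporting hyperplane of $X$ parallel to $V$ contains two distinct points of $X$ whose difference lies in $V$. (If $X$ has empty interior, apply the theorem to $X+\mathbb B$.)

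For nonempty $S\subset\{1,\dots,m\}$, put

$$X_S=\{(x,t)\in C\times\mathbb R^S:t_k\ge f_k(x)\ (k\in S\setminus L),\ t_l=f_l(x)\ (l\in S\cap L)\},$$

$$V_S(a)=\{(x,t)\in\mathbb R^n\times\mathbb R^S:t_k+\langle a_k,x\rangle=0\ (k\in S)\}.$$

The set $X_S$ is closed and convex. The map $(a_k)_{k\in S}\mapsto V_S(a)$ parametrizes a standard chart of the Grassmannian. Intersecting $X_S$ with countably many balls, we see that for almost every $a$ the conclusion of Zalgaller's theorem holds for all pairs $(X_S,V_S(a))$.

Fix such an $a$ and any $b$. Let $\bar x$ be $i$-singular, with a multiplier $y$ of support $S$. By convexity, $\bar x$ minimizes $\sum_{k\in S}y_kf_k^\omega$ on $C$. For $x\in Q^i$, each term $y_k(f_k^\omega(x)-f_k^\omega(\bar x))$ is nonpositive, so all these terms vanish.

Consequently, the points $(x,(f_k(x))_{k\in S})$ and $(\bar x,(f_k(\bar x))_{k\in S})$ differ by a vector of $V_S(a)$. Both minimize on $X_S$ the nonzero functional $\sum_{k\in S}y_k(t_k+\langle a_k,x\rangle)$, which vanishes on $V_S(a)$. Hence $x=\bar x$. Thus $Q^i=\{\bar x\}$, and (4.1) gives $Z(\bar x)=\{0\}$. $\square$

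The bound in a) is sharp.

**Example 4.4.** *For each $p\ge3$ there is an unconstrained d.c. problem on $\mathbb R^p$ with the following property. For every sufficiently small $a$, the perturbed problem has a local Pareto minimum at which the derivatives are sublinear and (4.1) holds, but their subdifferentials admit no positive multipliers in (4.3) with $K=\mathbb R^p$.*

Write $x=(s,z)\in\mathbb R^{p-2}\times\mathbb R^2$. Let $(\gamma_1,\gamma_2):\mathbb R\to\mathbb R^2\times\mathbb R^2$ be bounded and Hölder continuous with exponent $1/4$, with range containing $[-2,2]^4$. A Hilbert curve extended by constants has these properties. Put

$$u_j(x)=\max_{t\in\mathbb R}\big[\langle\gamma_j(t),z\rangle-(s_1-t)^2\big]\qquad(j=1,2).$$

The function $u_j+s_1^2$ is finite and convex, so $u_j$ is d.c. Comparison with $t=s_1$ shows that a maximizer satisfies $|t-s_1|=O(|z|^{1/2})$. Therefore

$$u_j(x)=\langle\gamma_j(s_1),z\rangle+O(|z|^{9/8}).\tag{4.4}$$

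Define $f_k=-s_k$ for $k\le p-2$, and

$$f_{p-1}=\sum_ks_k+u_1+|z|-|z|^{11/10},\qquad f_p=\sum_ks_k+u_2+3|z|^{21/20}.$$

For small $a$, the functions $\xi_k=s_k-\langle a_k,x\rangle$ $(k\le p-2)$ together with $z$ form linear coordinates. In these coordinates,

$$\sum_ks_k+\langle a_{p-1},x\rangle=\langle\alpha,\xi\rangle+\langle w_1,z\rangle,\qquad \sum_ks_k+\langle a_p,x\rangle=\langle\beta,\xi\rangle+\langle w_2,z\rangle,$$

where $\alpha,\beta$ have positive entries and $w_1,w_2$ are small. Choose $t$ with

$$\gamma_1(t)+w_1=(-1,0),\qquad\gamma_2(t)+w_2=(0,1),$$

and put $\bar x=(t,0,\dots,0)$. From now on, $(\xi,z)$ denote the coordinates of $x-\bar x$. By (4.4), the increments $\Delta_k=f_k^\omega(x)-f_k^\omega(\bar x)$ are

$$\Delta_k=-\xi_k\qquad(k\le p-2),$$

$$\Delta_{p-1}=\langle\alpha,\xi\rangle+|z|-z_1-|z|^{11/10}+O\big(|z|\,|x-\bar x|^{1/8}\big),$$

$$\Delta_p=\langle\beta,\xi\rangle+z_2+3|z|^{21/20}+O\big(|z|\,|x-\bar x|^{1/8}\big).$$

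*Pareto minimality.* Suppose that $x\ne\bar x$ is near $\bar x$ and $\Delta_k\le0$ for all $k<p$. Then $\xi\ge0$ and $|\xi|=O(|z|)$. So $z\ne0$, and both error terms are $O(|z|^{9/8})$. It follows that $|z|-z_1\le2|z|^{11/10}$, and hence

$$z_2^2=(|z|-z_1)(|z|+z_1)\le4|z|^{21/10}.$$

Thus $\Delta_p\ge|z|^{21/20}-O(|z|^{9/8})>0$, and $\bar x$ is a local Pareto minimum.

*Condition (4.1).* The derivatives at $\bar x$ are the sublinear functions

$$-\xi_k,\qquad \langle\alpha,\xi\rangle+|z|-z_1,\qquad \langle\beta,\xi\rangle+z_2.$$

So $Z(\bar x)$ is the ray $\xi=0$, $z=(\tau,0)$, $\tau\ge0$. Each of the following curves is tangent to this ray and lies in the indicated set for small $\tau$:

- for $Q^p$, take $\xi=0$ and $z=(\tau,0)$;
- for $Q^{p-1}$, take $\xi=0$ and $z=(\tau,-4\tau^{21/20})$;
- for $Q^k$ with $k\le p-2$, take $z=(\tau,0)$, $\xi_k=-4\tau^{21/20}/\beta_k$, and the other $\xi_j$ equal to zero.

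*Multipliers.* Inclusion (4.3) for the subdifferentials would imply

$$y_{p-1}(|z|-z_1)+y_pz_2\ge0\qquad(z\in\mathbb R^2).$$

At $z=(1,-\tau)$ the left side is $O(\tau^2)-y_p\tau$. Letting $\tau\downarrow0$ rules out $y_p>0$.
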